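# On the Convergence Time of Tsetlin Machines for the OR Operator: One Polarity versus Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Tsetlin Machine (TM) classifies by a vote among conjunctive clauses, half of which normally vote against the class. Jiao, Zhang and Granmo showed that the TM learns the OR operator almost surely, in a simplified model with positive-polarity clauses only. We show that almost-sure convergence survives when the negative clauses are put back, but efficient learning does not. The target is the OR of $k$ out of $2k$ bits, without noise. The one-polarity TM learns it in polynomial time under every input distribution. On sparse inputs, the two-polarity TM keeps a constant error until the number of clauses times the number of rounds reaches $\exp(\Omega(k/(sN^2\log k)))/O(k)$. Here $s$ is the granularity and each automaton has $2N$ states. The bound holds for every number of clauses, every voting target and every decision threshold. For one-hot inputs the accuracy stays at chance level, and the threshold $s=k^{1\pm o(1)}$ for efficient learning is sharp when $N=k^{o(1)}$.

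## 1 Introduction

The Tsetlin Machine (TM) [1] builds a classifier from Tsetlin Automata (TAs) [2]. A TA is a bounded counter that decides whether one literal belongs to one conjunctive clause. Clauses of positive polarity vote for a class and clauses of negative polarity vote against it. Two hyper-parameters steer the training. The granularity $s$ sets the rate at which literals are dropped, and the voting target $T$ blocks feedback from samples that already have enough votes.

The learnt clauses can be read as rules, and training needs little more than increments and decrements. Text classification is one application. There the inputs are long and sparse, which has motivated dedicated variants of the TM [3].

The convergence theory has been developed operator by operator. The IDENTITY and NOT operators are treated in [4] and the XOR operator in [5]. Jiao, Zhang and Granmo [6] treat the two-bit AND and OR operators. Their main theorem says that $m$ clauses learn OR almost surely when $T\le\lfloor m/2\rfloor$. Its proof rests on two observations: one clause can represent several sub-patterns jointly, and $T$ stops the feedback that would otherwise erase the learnt clauses. The same authors extend the analysis to noise, irrelevant variables and $k$ bits in [7]. Belaid et al. [8] study general conjunctions under a modified learning rule.

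These results concern an infinite time horizon, and we know of no published lower bound on the time that a TM needs to learn OR. Moreover, [6] omits the negative clauses, on the stated ground that this leaves the nature of the learning unchanged. We ask how far the OR theorem can be strengthened to a bound on the training time, and whether the omission matters there.

**Paper Contributions.** We study the OR of $k$ out of $2k$ bits, a target that the classical elimination algorithm learns in polynomial time [9].

- *With one polarity, the OR theorem can be made efficient.* For every $s\ge2$, $N$ and $T$, a TM with $Tsk^{1+\delta}$ clauses makes only polynomially many updates, whatever the sample sequence (Theorem 1).
- *With two polarities, it cannot.* For fixed $s$ and $N$, and for any $m$ and $T$, the error on sparse inputs stays bounded away from zero until the number of clauses times the number of rounds is $\exp(\Omega(k/\log k))$ (Theorem 2). This is our main result.
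- *The range of $s$ in the lower bound is essentially optimal.* For one-hot inputs and $N=k^{o(1)}$, the cost is superpolynomial for $s\le k^{1-\delta}$ and polynomial for $s=k^{1+\delta}$ (Theorem 3 and Corollary 1).

Granmo [1] designed the TM for sub-patterns of frequency above $1/s$. Our results show that this condition is unnecessary for the one-polarity TM on OR. With two polarities it becomes a barrier that neither $T$ nor polynomially many clauses can remove. The lower bound uses the classical device of exchanging two random paths after they meet, as in Karlin and McGregor [10]. The step specific to the TM is a proof that each polarity keeps the feedback of the other from being blocked.

**Paper Organization.** Section 2 defines the two machines and the training samples. Section 3 treats one polarity. Section 4 proves the lower bound for two polarities and its sharpness in $s$. Section 5 concludes.

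## 2 Brief Overview of the TM

The machines are those of [6] and [1]. We renumber the TA states so that moving up always means moving towards inclusion.

### 2.1 Clauses, Polarities and Voting

An input is $X=(x_1,\dots,x_{2k})\in\{0,1\}^{2k}$ with $k\ge2$, and $|X|$ is its number of ones. A clause has one TA for each of the $4k$ literals $x_j,\neg x_j$. The TA of literal $\ell$ has a state $a(\ell)\in\{-N+1,\dots,N\}$, and $\ell$ is *included* if $a(\ell)\ge1$. A clause *fires* on $X$ if all its included literals are true. In particular, an empty clause fires during training.

We compare two machines.

- $\mathrm{TM}^{+}$ has $m$ positive clauses. This is the model of [6].
- $\mathrm{TM}^{\pm}$ has $m$ positive and $m$ negative clauses. This is the standard TM of [1].

Let $V^+(X)$ and $V^-(X)$ count the positive and the negative clauses that fire on $X$. The vote is $v(X)=V^+(X)-V^-(X)$, with $V^-=0$ in $\mathrm{TM}^+$.

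### 2.2 The Training Process

Throughout, $m$, $N$ and $T$ are positive integers, $s\ge2$, and
$$q=1/s,\qquad p=1-q,\qquad \Lambda=\ln(4k).$$
The TAs start independently and uniformly in the two central states $\{0,1\}$. We write $S_t$ for the state of the machine at the start of round $t=0,1,\dots$.

In each round a sample $(X,y)$ arrives. Let $\bar v$ be $v(X)$ clipped to $[-T,T]$. Every clause is selected independently with probability
$$u=\frac{T-\bar v}{2T}\ \text{ if } y=1,\qquad u=\frac{T+\bar v}{2T}\ \text{ if } y=0.$$
A selected positive clause receives Type I feedback if $y=1$ and Type II feedback if $y=0$. For a negative clause the two types are interchanged.

**Type I Feedback.** Every TA of the clause tosses its own coin, which shows heads with probability $q$. If the clause fires and the literal is true, the TA moves up on tails. In all other cases it moves down on heads. We call the feedback *Ia* if the clause fires and *Ib* if it does not.

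**Type II Feedback.** If the clause fires, the TA of every false literal moves up. We call this event a *hit*. If the clause does not fire, nothing happens.

Moves have size one, and a move out of the state range is suppressed. The false literals of a firing clause are excluded, so the moves in a hit are never suppressed.

Several proofs use the same bookkeeping. If a quantity stays in an interval, then its expected total change up to a bounded stopping time is at most the length of that interval in absolute value.

**Lemma 1.** *Fix a clause and a stopping time $\rho$. Let $U$ be the expected number of Type I feedbacks that the clause receives in rounds $t<\rho$. The expected number of hits on it in these rounds is at most $4N+2qU$.*

**Proof:** The sum $a(x_1)+a(\neg x_1)$ stays in an interval of length less than $4N$. A hit raises it by one, and a Type I feedback lowers it by at most $2q$ in expectation. This proves the claim for bounded $\rho$. Monotone convergence gives the general case. ∎

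### 2.3 The OR Operator and the Training Samples

All labels are given by
$$y=f(X)=x_1\vee\dots\vee x_k .$$
For the lower bound, the inputs are drawn independently from a distribution $\mu$. Let $\sigma_j$, for $j\le k$, exchange the coordinates $j$ and $j+k$. We assume:

- (A1) $\mu$ is invariant under every $\sigma_j$.
- (A2) $\mu(x_j=1)\le1/k$ for all $j\le 2k$.
- (A3) $\mathbb E\,2^{|X|}\le4$.
- (A4) $\eta:=\mu(X\ne0,\ f(X)=0)\ge1/4$.

Two natural distributions satisfy these assumptions.

- **Independent bits.** Each bit is $1$ with probability $1-2^{-1/k}\le(\ln2)/k$. The classes are balanced, every input has positive probability, and $\eta=1/4$.
- **One-hot inputs.** $X$ is uniform over the unit vectors $e_1,\dots,e_{2k}$. The classes are balanced and $\eta=1/2$.

The number $\eta$ is the error of the rule that outputs $1$ whenever $X\neq0$, which ignores which bits are relevant. We measure a state $S$ by its error under the best decision threshold:
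$$\operatorname{err}(S)=\min_{\theta\in\mathbb R}\ \mu\big(\mathbf 1[v(X)>\theta]\ne f(X)\big).$$
Switching off the empty clauses at test time shifts $v$ by a constant. A lower bound on $\operatorname{err}$ therefore holds for testing too.

For the upper bounds, call a sample *unsettled* if $y=1$ and $v<T$, or if $y=0$ and $v>0$ in $\mathrm{TM}^+$, or if $y=0$ and $v>-T$ in $\mathrm{TM}^\pm$. A round is unsettled if its sample is. Only such rounds can change the state, and all other samples are classified correctly with $\theta=0$.

## 3 Convergence Analysis of the OR Operator with One Polarity

We first record almost-sure convergence. We then show that the clauses $x_1,\dots,x_k$ all appear in large numbers at the same moment, and that $T$ preserves them from then on. The first two subsections apply to both machines.

### 3.1 Convergence over an Infinite Time Horizon

The following routine counterpart of the OR theorem of [6] shows that the later lower bound is not caused by a lack of capacity.

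**Lemma 2.** *If $T\le\lfloor m/k\rfloor$, then both machines, trained on independent samples from $\mu$, are almost surely absorbed in a state with $\operatorname{err}=0$.*

**Proof:** Give each positive clause a target $x_i$ with $i\le k$, using every $i$ at least $T$ times. Give each negative clause the target $\neg x_1\wedge\dots\wedge\neg x_k$. Let $\Sigma_1$ be the sum of the states of all target literals and $\Sigma_2$ the sum of all other states.

Suppose that some $X$ in the support of $\mu$ is unsettled. With positive probability it arrives and all clauses are selected. There are two cases.

- Some clause receiving Type II feedback fires. Its target is false at $X$, so the hit raises $\Sigma_1$. With positive probability, Type I feedback moves no TA.
- No such clause fires. Then fewer than $T$ clauses of the other polarity fire, so one of them fails although its target is true at $X$. That clause includes a non-target literal. With positive probability this TA moves down and no other TA moves.

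In both cases $(\Sigma_1,-\Sigma_2)$ can increase lexicographically. Thus a state without unsettled samples is reachable from every state. Such a state is absorbing, and the Markov chain is finite. ∎

### 3.2 Ability to Produce All the Sub-patterns at Once

Fix $\delta>0$ and an arbitrary infinite sequence of samples. Here, and in Theorems 1 and 3, $o(1)$ refers to $k\to\infty$ and is uniform in the sequence and in $m,N,T,s$.

Define the *clock* $\kappa^+(t)$ as the sum of $u$ over the rounds before $t$ with $y=1$. Define $\kappa^-(t)$ likewise with $y=0$. Let $r_C(t)$ count the Type I feedbacks that clause $C$ has received before round $t$. The difference between $r_C$ and the clock of the polarity of $C$ is a martingale.

Let $r_1$ be the least integer with $p^{r_1}\le1/(4k)$, and put
$$K=16s\Lambda,\qquad \Delta=5\sqrt K,\qquad r_2=\lceil r_1+2\Delta+2s\rceil,\qquad \Gamma=[\,r_1+\Delta,\ r_1+\Delta+2s\,].$$
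Since $s\geq 2$ and $\Lambda>2$, we have $r_1\le2s\Lambda$ and $\Delta\le10s\Lambda$. Hence $\max\Gamma\le K-1$. A clock grows by at most one per round, so it cannot jump over $\Gamma$.

Draw all coins in advance, so that each TA uses its $r$-th coin at the $r$-th Type I feedback of its clause. Call a clause *$i$-good* if

- the TA of $x_i$ starts in state $1$ and its first $r_2$ coins are tails, and
- every other TA has a head among its first $r_1$ coins.

We have $p^{r_1}\ge1/(8k)$ and $p\ge e^{-2q}$. So, for large $k$, the probability of being $i$-good is
$$\beta=\tfrac12\,p^{r_2}(1-p^{r_1})^{4k-1}\ \ge\ \frac{e^{-80\sqrt\Lambda-6}}{16k}\ \ge\ k^{-1-\delta/2}.\tag{1}$$
Call $C$ *ripe* at time $t$ if $r_1\le r_C(t)\le r_2$.

**Lemma 3.** *Let $m\ge k^{1+\delta}$. With probability $1-o(1)$, the following holds for each polarity present and every $i\le2k$. Whenever the clock of that polarity lies in $\Gamma$, at least $\beta m/4$ of its clauses are $i$-good and ripe.*

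**Proof:** Fix $i$ and a polarity with clock $\kappa$. The number $g$ of its $i$-good clauses is binomial. By the Chernoff bound, $g\ge\beta m/2$ except with probability $e^{-\beta m/8}$.

Condition on all initial states and coins, and put $\lambda=K^{-1/2}\le1$. A Bernoulli variable $\xi$ with mean $u$ satisfies $\mathbb E e^{\pm\lambda(\xi-u)}\le e^{\lambda^2u}$. Given the past, the clauses are selected independently. Therefore
$$Y_t=\prod_{C\ i\text{-good}}\Big(\cosh\big(\lambda(r_C(t)-\kappa(t))\big)\,e^{-\lambda^2\kappa(t)}\Big)$$
is a nonnegative supermartingale with $Y_0=1$.

If $\kappa(t)\in\Gamma$, every unripe clause has $|r_C(t)-\kappa(t)|>\Delta$. If more than half of the $i$-good clauses are unripe at such a time, then
$$Y_t\ge(e^5/2)^{g/2}e^{-g}\ge e^g.$$
By the maximal inequality for nonnegative supermartingales, the probability that this ever happens is at most $e^{-g}$. Since $\beta m\ge k^{\delta/2}$, a union bound over the at most $4k$ choices of $i$ and polarity completes the proof. ∎

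### 3.3 Blocking by $T$

**Theorem 1.** *Let $m\ge Tsk^{1+\delta}$. For every sequence of samples labelled by $f$, with probability $1-o(1)$, the entire run of $\mathrm{TM}^+$ contains at most $mNk^{\delta}$ unsettled rounds.*

**Proof:** The proof has three steps: (1) few clauses receive Ia feedback, (2) the clock never passes $\Gamma$, and (3) a bounded clock allows few unsettled rounds.

(1) Let $\rho$ be the first time with $\kappa^+\in\Gamma$, possibly infinite. If $y=1$ and $u>0$, fewer than $T$ clauses fire. The expected total number of Ia feedbacks before $\rho$ is thus at most $TK=16Ts\Lambda$. By (1), $\beta m\ge Tsk^{\delta/2}$. Markov's inequality shows that, with probability $1-o(1)$, there are at most $\beta m/8$ such feedbacks.

(2) Assume this event and the event of Lemma 3, and suppose that $\rho<\infty$. For each $i\le k$, at least $\beta m/8\ge T$ clauses are $i$-good and ripe at time $\rho$ and have had no Ia feedback.

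Such a clause has included $x_i$ from the start, so it has never been hit. None of its TAs has therefore moved up, and every TA other than that of $x_i$ has tossed a head. The clause is exactly $x_i$.

Now every positive input has $v\ge T$, so Type I feedback is blocked. Type II feedback does not affect the clauses $x_i$, so the block is permanent. Whether or not $\rho$ is finite, the clock never exceeds $\max\Gamma$.

(3) Let $\rho'$ be the first time with $\kappa^+>\max\Gamma$. By step (2), $\rho'=\infty$ with probability $1-o(1)$. An unsettled positive round adds at least $1/(2T)$ to the clock, so at most $2TK\le32m\Lambda$ of them precede $\rho'$.

An unsettled negative round produces at least $1/2$ hit in expectation. By Lemma 1, the expected number of these rounds before $\rho'$ is at most
$$2m(4N+2qK)=2m(4N+32\Lambda).$$
Markov's inequality gives the theorem. ∎

**Remark 1.** A bound $M\to\infty$ on the number of unsettled rounds gives a time bound for independent samples from any distribution. While the unsettled inputs have probability at least $\varepsilon$, the count of unsettled rounds dominates a binomial count with success probability $\varepsilon$. With probability $1-o(1)$, their probability, and hence the error, therefore falls below $\varepsilon$ within $\lceil2M/\varepsilon\rceil$ rounds. For one-hot inputs, $\varepsilon=1/(2k)$ gives absorption.

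## 4 Convergence Analysis of the OR Operator with Two Polarities

We turn to $\mathrm{TM}^\pm$. Until Subsection 4.5, the samples are independent and $\mu$ satisfies (A1)–(A4).

We first show that every clause keeps receiving Type I feedback while the error is large. This feedback makes the TAs of a relevant bit and of an irrelevant bit meet before either bit is seen again. After they meet, the machine cannot tell which of the two bits is relevant, so the error stays large.

### 4.1 Type I Feedback Cannot Be Blocked

If the positive clauses receive little Type I feedback while the error is large, they must outvote the negative clauses on many negative samples. Those samples make the negative clauses shed literals and fire. To keep outvoting them, the positive clauses would have to take more hits than Lemma 1 allows. The next lemma makes this quantitative, uniformly in $m$ and $T$.

**Lemma 4.** *There is an absolute constant $c_1$ such that the following holds when $k\ge c_1s\Lambda$. Start $\mathrm{TM}^\pm$ in any state. Let $\rho$ be a bounded stopping time with $\operatorname{err}(S_t)\ge1/8$ for all $t<\rho$. Let $U$ be the expected number of Type I feedbacks that a given clause receives in rounds $t<\rho$. Then*
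$$\mathbb E\rho\le c_1\Lambda\,(sN+U).$$

**Proof:** We use only (A2) and the hypothesis on the error. Both are preserved when we interchange the two labels and the two polarities. We may thus assume that the given clause is positive. The value of $U$ is the same for all positive clauses. Below, $\lesssim$ hides absolute constants.

Call a round $t<\rho$ *active* if $\mu(f=1,\ v\le T/2)\ge1/16$ in state $S_t$, and *idle* otherwise. Let $R_1$ and $R_0$ be the expected numbers of active and idle rounds, and let $R=R_0+R_1=\mathbb E\rho$. Positive samples with $v\le T/2$ have $u\ge1/4$, so
$$R_1\le64U.\tag{2}$$
If $R_1\ge R_0$ we are done. Assume from now on that $R\le2R_0$.

The rule $\mathbf 1[v>T/2]$ has error at least $1/8$. In an idle round, the set
$$D=\{X: f(X)=0,\ v(X)>T/2\}$$
therefore has $\mu(D)\ge1/16$. On $D$ we have $u\ge1/2$.

Call a negative clause

- *closed* if it includes an unnegated literal, and *open* otherwise;
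- *heavy* if it includes more than $k/32$ negated literals;
- *broad* if it is open and not heavy.

By (A2), a closed clause fires with probability at most $1/k$, and a broad clause fails with probability at most $1/32$.

Each of the following symbols denotes an expected total over the rounds $t<\rho$, divided by $m$. The status of a clause is taken at the start of the round.

| Symbol | What is counted |
|---|---|
| $H$ | hits on positive clauses |
| $F$ | Ia feedbacks to negative clauses |
| $B$ | pairs of an idle round and a broad negative clause |
| $Z_h$ | Ib feedbacks to heavy negative clauses |
| $Z_c$ | Ib feedbacks to closed negative clauses |
| $O$ | Ib feedbacks that turn a closed negative clause into an open one |

In an idle round, each negative clause receives Type I feedback with probability at least $1/32$. A clause that is not broad is heavy or closed. Hence
$$R/64\ \le\ R_0/32\ \le\ F+B+Z_h+Z_c.\tag{3}$$
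We bound the right-hand side in four steps, in terms of
$$A=N+qU+R/k.$$

(1) *Firing negative clauses.* Consider an idle round with $n_t$ broad negative clauses. Each of them fires on a subset of $D$ of measure at least $1/32$. On $D$ we have $V^+>T/2+V^-$. The expected number of hits on positive clauses in this round is thus at least
$$\frac12\sum_{X\in D}\mu(X)\Big(\frac T2+V^-(X)\Big)\ \ge\ \frac{T+n_t}{64}.$$
Summing gives $TR_0/m+B\le64H$.

In any round with $y=0$ and $u>0$ we have $V^-<V^++T$. It follows that $F\le H+TR/m$. Lemma 1 gives $H\le4N+2qU$. Together with $R\le 2R_0$ and $T\ge1$, these bounds yield
$$B\lesssim A,\qquad F\lesssim A,\qquad R/m\lesssim A.\tag{4}$$

(2) *Heavy clauses.* For a negative clause let
$$\Phi=\sum_{j\le 2k}\max\{a(\neg x_j),0\}\in[0,2kN].$$
An Ia feedback raises $\Phi$ by at most $2k$. A hit raises it by at most $|X|$, which contributes at most $\mathbb E|X|\le2$ per round in expectation. An Ib feedback never raises it, and lowers it by at least $qk/32$ in expectation if the clause is heavy. Averaging over the negative clauses gives $qkZ_h/32\le2kN+2kF+2R$. By (4),
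$$qZ_h\lesssim A.\tag{5}$$

(3) *Openings.* At the start of a round, mark one included unnegated literal in every closed negative clause. An Ib feedback can open the clause only if the marked TA tosses a head. Openings of heavy clauses therefore contribute at most $qZ_h$ to $O$.

Let $o_t$ be the number of non-heavy negative clauses opened by Ib feedback in round $t$. Given the past, $o_t$ is stochastically dominated by $\xi\sim\mathrm{Bin}(m,q)$. The inequality $(\xi-2qm)_+\le(\xi-qm)^2/(4qm)$ shows that $(o_t-2qm)_+$ has conditional expectation at most $1/4$.

An Ib feedback adds no literal, so these $o_t$ clauses are broad at time $t+1$. If round $t+1$ is idle, we use $o_t\le n_{t+1}$. Otherwise round $t+1$ is active or $t+1=\rho$, and we use $o_t\le2qm+(o_t-2qm)_+$. Summing, and applying (2), (4) and (5),
$$O\ \le\ qZ_h+B+2q(R_1+1)+\frac R{4m}\ \lesssim\ A.\tag{6}$$

(4) *Closed clauses.* For a negative clause let
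$$W=\sum_{j:\ a(x_j)\ge1}2^{a(x_j)},\qquad \Psi=\begin{cases}\ln W&\text{if the clause is closed},\\ \Lambda&\text{if it is open}.\end{cases}$$
Then $0\le\Psi\le\Lambda+N$. Primes denote values after the round. There are three ways in which $\Psi$ can change.

- The clause is open. Then $W'\le4k$, so $\Psi'\le\Psi$.
- The clause is closed and fires, which has probability at most $1/k$. Then $W'\le2W+4k\le4kW$. Thus $\Psi'\le\Psi+\Lambda$, also when $W'=0$.
- The clause is closed and receives Ib feedback. No term of $W$ grows, and each loses at least half its value with probability $q$. Hence $\mathbb EW'\le(1-q/2)W$. Using $\ln z\le z-1$, we also have
$$\Psi'-\Psi\le W'/W-1+(\Lambda+1)\,\mathbf 1[W'=0].$$

Averaging over the negative clauses and using (6),
$$qZ_c/2\ \le\ \Lambda+N+(\Lambda+1)O+\Lambda R/k\ \lesssim\ \Lambda A.\tag{7}$$

Finally, multiply (3) by $q$ and insert (4), (5) and (7). For an absolute constant $c_0$,
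$$qR\le c_0\Lambda\,(N+qU+R/k).$$
If $k\ge2c_0s\Lambda$, the term $c_0\Lambda R/k$ is at most $qR/2$. Then $R\le2c_0\Lambda(sN+U)$, and we may take $c_1=\max\{2c_0,128\}$. ∎

### 4.2 Meeting of Twin TAs

Within one clause, the TAs of $x_j$ and $x_{j+k}$ are called *twins of index $j$*. So are the TAs of $\neg x_j$ and $\neg x_{j+k}$. There are $4mk$ pairs of twins in total. Twins *meet* at time $t$ if they have the same state in $S_t$. A sample *separates* the index $j$ if $x_j\ne x_{j+k}$.

**Lemma 5.** *Let $k\ge c_1s\Lambda$ and $\tau=\lceil5c_1sN^2\Lambda\rceil$. Start in any state and fix twins of index $j$. Let $\rho$ be the first time $t$ at which they meet, or $\operatorname{err}(S_t)<1/8$, or some round before $t$ has separated $j$. For every integer $L\ge0$,*
$$\mathbb P(\rho\ge L)\le2^{\,1-L/(2\tau)}.$$

**Proof:** Let $d$ be the distance between the states of the twins. Put $G=d(4N-d)$ until $j$ has been separated, and $G=0$ afterwards. Then $0\le G\le4N^2$. Before time $\rho$ we have $1\le d\le2N-1$, so a separating round lowers $G$ by at least $3$.

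In any other round before $\rho$, the two literals have the same truth value. A hit moves both twins or neither, and leaves $d$ unchanged. Under Type I feedback, the twins try independently to move in the same direction, with the same probability $p$ or $q$.

- If neither move would be suppressed, $d$ changes by $+1$ and by $-1$ with probability $pq$ each. Then $G$ falls by $2pq$ in expectation.
- Otherwise one twin is at the end of the range, and the other approaches it with probability at least $pq$. Such a step lowers $G$ by $4N-2d+1\ge3$.

So each Type I feedback before $\rho$ lowers $G$ by at least $2pq$ in expectation, and no other round raises it. The expected number of these feedbacks is at most $2N^2/(pq)\le4sN^2$.

Apply Lemma 4 to $\min\{\rho,t\}$ and let $t\to\infty$. This gives $\mathbb E\rho\le\tau$ from every starting state. Markov's inequality and the Markov property then give $\mathbb P(\rho>2\tau i)\le2^{-i}$ for all integers $i\ge0$, which implies the claim. ∎

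### 4.3 Loss of the Distinction between Relevant and Irrelevant Bits

For $J\subseteq\{1,\dots,k\}$, let $\sigma_J$ be the product of the $\sigma_j$ with $j\in J$. Let $\sigma_JS$ be the state obtained from $S$ by exchanging the states of all twins with index in $J$. If $S$ has vote $v(X)$, then $\sigma_JS$ has vote $v(\sigma_JX)$.

**Lemma 6.** *Fix $t_0\le t$ and condition on the samples of rounds $t_0,\dots,t-1$. Let $Q$ be the set of indices that none of them separates. Let $\mathcal M$ be the event that every pair of twins with index in $Q$ meets at some time in $[t_0,t]$. For every state $S$ and every $J\subseteq Q$,*
$$\mathbb P(\mathcal M,\ S_t=S)=\mathbb P(\mathcal M,\ S_t=\sigma_JS).$$
*If $t_0=0$, the identity also holds with $\mathcal M$ omitted.*

**Proof:** It suffices to treat $J=\{j\}$. A *history* consists of $S_{t_0},\dots,S_t$ and the sets of selected clauses in the rounds between them. Its probability is the product of $\mathbb P(S_{t_0})$, the selection probabilities, and one transition probability for each TA in each round.

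Take a history in $\mathcal M$. For every pair of twins of index $j$, exchange their two paths after their first meeting in $[t_0,t]$. Different pairs may meet at different times. The first meeting times do not change, so this map is an involution on the histories in $\mathcal M$. It fixes $S_{t_0}$ and replaces $S_t$ by $\sigma_jS_t$.

The map also preserves probability. On each of the given samples, twin literals of index $j$ have equal truth values. The output of a clause therefore depends only on the unordered pair of their states, which is unchanged. So all clause outputs, all values of $u$ and all selection probabilities are unchanged. In each round the two twins obey the same transition rule, and their two factors are either kept or interchanged.

If $t_0=0$, exchange the entire paths instead, including the initial states. This preserves $\mathbb P(S_0)$ because the initial TA states are independent and identically distributed. ∎

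We next show that a random exchange of twins leaves almost no state accurate. We use McDiarmid's inequality [11]: if a function of $k$ independent variables changes by at most $b$ when one variable changes, then it falls $z$ or more below its mean with probability at most $\exp(-2z^2/(kb^2))$.

**Lemma 7.** *Let $S$ be any state, let $\varepsilon>0$, and let $Q\subseteq\{1,\dots,k\}$ omit at most $\varepsilon k/4$ indices. For a uniformly random $J\subseteq Q$,*
$$\mathbb P\big(\operatorname{err}(\sigma_JS)<\eta-\varepsilon\big)\le(2m+2)\,e^{-\varepsilon^2k/8}.$$

**Proof:** The vote is an integer in $[-m,m]$, so it suffices to take a union bound over $2m+2$ thresholds. Fix one, and let $h$ be the corresponding classifier of $S$. For any $I\subseteq\{1,\dots,k\}$ put
$$e(I)=\mu\big(h(\sigma_IX)\ne f(X)\big)=\mu\big(h(X)\ne f(\sigma_IX)\big),$$
where the second equality is (A1). Adding or removing one index $j$ changes $e(I)$ by at most $\mu(x_j\ne x_{j+k})\le2/k$.

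Let $I$ be uniformly random. For $X\ne0$ we have $\mathbb P_I(f(\sigma_IX)=1)\ge1/2$. Whatever the value of $h(X)$, it thus differs from $f(\sigma_IX)$ with probability at least $\mathbb P_I(f(\sigma_IX)=0)$. Summing over $X\ne0$ with weights $\mu(X)$, and using (A1), gives $\mathbb E\,e(I)\ge\eta$.

By McDiarmid's inequality, $e(I)\ge\eta-\varepsilon/2$ except with probability $e^{-\varepsilon^2k/8}$. The set $J=I\cap Q$ is uniform among the subsets of $Q$, and $e(J)\ge e(I)-\varepsilon/2$. ∎

### 4.4 The Lower Bound

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Train $\mathrm{TM}^\pm$ on independent samples from a distribution satisfying (A1)–(A4). For all positive integers $m,N,T,t$, all $s\ge2$ and all $0<\varepsilon\le1/8$,*
$$\mathbb P\big(\operatorname{err}(S_r)<\eta-\varepsilon\ \text{ for some } r<t\big)\ \le\ 20\,mkt\,\exp\!\Big(-\frac{c\,\varepsilon^2k}{sN^2\ln(4k)}\Big).$$

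**Proof:** We choose $c\le1/c_1$. If $k<c_1s\Lambda$, the right-hand side exceeds one, so assume that $k\ge c_1s\Lambda$.

Let $\zeta$ be the first time at which the error is below $\eta-\varepsilon$. By (A4), the error is at least $1/8$ before $\zeta$. Put $L=\lfloor\varepsilon k/16\rfloor$. Fix $r\ge L$, and define $Q$ and $\mathcal M$ as in Lemma 6 for the interval $[r-L,r]$. If $\zeta=r$, one of the following three events occurs.

(1) *$Q$ omits more than $\varepsilon k/4$ indices.* Then the $L$ samples contain more than $\varepsilon k/4$ ones in total. By (A3) and Markov's inequality, this has probability at most
$$4^L\,2^{-\varepsilon k/4}\le2^{-\varepsilon k/8}.$$

(2) *The error is at least $1/8$ at times $r-L,\dots,r-1$, and $\mathcal M$ fails.* Then, for some pair of twins, the stopping time of Lemma 5, counted from time $r-L$, is at least $L$. By a union bound, this has probability at most
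$$4mk\cdot2^{\,1-L/(2\tau)}\le16mk\cdot2^{-\varepsilon k/(32\tau)}.$$

(3) *$Q$ omits at most $\varepsilon k/4$ indices, $\mathcal M$ holds, and $\operatorname{err}(S_r)<\eta-\varepsilon$.* Condition on the $L$ samples. By Lemma 6, the probability of this event is unchanged if $S_r$ is replaced by $\sigma_JS_r$ for an independent uniform $J\subseteq Q$. By Lemma 7, it is at most $(2m+2)e^{-\varepsilon^2k/8}$.

For $r<L$, use the interval $[0,r]$ and the last statement of Lemma 6. Only events (1) and (3) are then needed, with $\mathcal M$ omitted.

Since $\tau=O(sN^2\Lambda)$, for a small enough $c$ the three bounds give
$$\mathbb P(\zeta=r)\le20mk\,\exp\big(-c\,\varepsilon^2k/(sN^2\Lambda)\big)$$
for every $r$. Summing over $r<t$ proves the theorem. ∎

As an example, take one-hot inputs with $s=4$, $N=128$, $T=10$ and $m=k^2$, and let $k$ grow. Both machines converge almost surely, by Lemma 2. With probability $1-o(1)$, $\mathrm{TM}^+$ is absorbed within $O(k^{3+\delta})$ rounds, by Theorem 1 and Remark 1. With probability $1-o(1)$, the accuracy of $\mathrm{TM}^\pm$ does not exceed $51\%$ in any of the first $\exp(\Omega(k/\log k))$ rounds.

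**Remark 2.** The proof of Theorem 2 also covers three variations.

- The initial TA states may follow any common distribution, independently. This includes starting with all clauses empty.
- For $1<s<2$, the bound holds with $N^2/(s-1)$ in place of $N^2$. The assumption $s\ge2$ entered only through $1/(pq)\le2s$ in Lemma 5.
- True positive feedback may be boosted [1], so that upward Type I moves are certain. Only Lemma 5 changes. An upward feedback then does not raise $G$, and it always raises the lower twin. Upward feedbacks thus outnumber the other Type I feedbacks by at most $2N$, which affects only the constant $c$.

### 4.5 The Functionality of $s$

For fixed $N$, Theorem 2 loses its force when $s$ is near $k$. This reflects a real change in the behavior of the machine.

**Theorem 3.** *Fix $\delta>0$, and let $s\ge Nk^{1+\delta}$ and $m\ge Tk^{1+\delta}$. For every sequence of unit vectors labelled by $f$, with probability $1-o(1)$, the entire run of $\mathrm{TM}^\pm$ contains at most $64Ts\Lambda$ unsettled rounds.*

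**Proof:** We use the notation of Subsection 3.2. There are two steps: (1) good and ripe clauses fire on their own unit vector, and (2) neither clock can be the first to pass $\Gamma$.

(1) Consider an $i$-good positive clause with $i\le k$, or an $i$-good negative clause with $i>k$. While it has received at most $r_2$ Type I feedbacks, it includes $x_i$. It can then fire only on $e_i$, so it is never hit. The TA of a literal that is false at $e_i$ therefore never moves up, and it is excluded once it has tossed a head. When the clause is ripe, it fires on $e_i$.

(2) Let $\rho$ be the first time at which a clock exceeds $\max\Gamma$. Both clocks are at most $K$ up to time $\rho$. Put
$$\Xi=\sum_{t<\rho,\ y_t=1}u_t\,V_t^-(X_t),$$
where the subscript $t$ refers to round $t$. The expectation of $\Xi$ is the expected number of hits on negative clauses before $\rho$. By Lemma 1, $\mathbb E\,\Xi\le m(4N+32\Lambda)$.

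Suppose that the event of Lemma 3 holds, that $\rho<\infty$, and that $\kappa^+(\rho)>\max\Gamma$. Consider an unsettled positive round that starts with $\kappa^+\in\Gamma$. By step (1), its sample has $V^+\ge\beta m/4$. For large $k$, it therefore has
$$V^->\beta m/4-T\ge\beta m/8.$$
These rounds advance $\kappa^+$ by at least $2s-1\ge s$ in total, so $\Xi\ge\beta ms/8$. By Markov's inequality and the bound $\beta\ge k^{-1-\delta/2}$, this has probability at most
$$\frac{8(4N+32\Lambda)}{\beta s}\le288\,\Lambda\,k^{-\delta/2}=o(1).$$

The same argument applies to $\kappa^-$. Hence $\rho=\infty$ with probability $1-o(1)$. Every unsettled round adds at least $1/(2T)$ to one of the clocks, so there are then at most $4TK=64Ts\Lambda$ of them. ∎

**Corollary 1.** *Train $\mathrm{TM}^\pm$ on one-hot inputs with $N=k^{o(1)}$. Fix $0<\delta<1$ and $0<\varepsilon\le1/8$.*

- *If $2\le s\le k^{1-\delta}$, then for every $m$ and $T$, reaching accuracy above $1/2+\varepsilon$ within $t$ rounds with probability at least $1/2$ requires $mt\ge\exp(k^{\delta-o(1)})$.*
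- *If $s=k^{1+\delta}$, $T=1$ and $m=\lceil k^{1+\delta}\rceil$, then with probability $1-o(1)$ the machine is absorbed with $\operatorname{err}=0$ within $k^{2+\delta+o(1)}$ rounds.*

**Proof:** The first statement is Theorem 2 with $\eta=1/2$. The second follows from Theorem 3, applied with $\delta/2$, and Remark 1. ∎

## 5 Conclusions

For the OR operator, omitting the negative clauses is harmless over an infinite time horizon, but it can change the cost of learning from exponential to polynomial. With one polarity, $T$ blocks Type I feedback once all sub-patterns are covered. With two polarities and a small $s$, each half of the machine keeps the other exposed to Type I feedback, which erases rare features before they recur. On one-hot inputs with $N=k^{o(1)}$, efficient learning sets in at $s=k^{1\pm o(1)}$.

The results are asymptotic, and we have not optimized the constants. We do not know whether the factor $N^2$ in Theorem 2 is optimal, or whether the lower bound extends to weighted clauses.
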